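# Optimal Fourier Sampling of Images with Point-Like and Line-Like Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curvelets approximate images with smooth edges, and wavelets approximate images with point-like features, with an $N$-term error of order $N^{-1}$ up to logarithms. We ask whether the sum of two such images can be recovered with error $m^{-1}$ from $m$ Fourier coefficients. Our model is the sum of a bivariate $C^2$ cartoon and a function from a ball of the Besov space $B^2_{p,\infty}$, $2/3\le p\le 1$, with an arbitrarily small fixed amount of additional $L^2$-smoothness. Samples are exact, algorithms may be randomized, and the error is the largest expected $L^2$-error over the class.

If the frequencies are chosen in advance, the optimal error is $m^{-(3-1/p)/2}$ up to logarithmic factors, which is $m^{-3/4}$ for $p=2/3$. In contrast, the rate $m^{-1}$ holds up to logarithms for each component alone, and for the sum if Gaussian measurements are used. We then show that $O(\log\log m)$ rounds of adaptively chosen frequencies restore the rate $m^{-1}$, again up to logarithms, and that this is optimal. The lower bounds apply to every reconstruction method. The upper bounds count samples and make no claim about running time.

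**Keywords:** Compressed sensing, Fourier sampling, adaptive sampling, cartoon images, curvelets, wavelets, optimal recovery

## 1 Introduction

### 1.1 Background

In magnetic resonance imaging and interferometric remote sensing, one observes Fourier coefficients of an image $u$, and each of them is expensive. Compressed sensing [4] saves measurements by using a sparse representation of $u$. Wavelets give such a representation for point-like features, and curvelets [3] give one for line-like features. For images that contain both, Plonka and Ma [19] proposed the model

$$\operatorname*{argmin}_v\{\|\Lambda_c\Psi_c v\|_1+\|\Lambda_w\Psi_w v\|_1\}\quad\text{s.t.}\quad \Phi v=\Phi u. \tag{1.1}$$

Here $\Psi_c,\Psi_w$ are the two transforms, $\Lambda_c,\Lambda_w$ are weights, and $\Phi$ is a randomly subsampled Fourier transform. They treated (1.1) by a split Bregman iteration, observed better reconstructions than with one frame, and left the best choice of weights open.

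Behind this lies a question that depends neither on the solver nor on the weights. How accurately do $m$ Fourier samples determine an image with both kinds of features? Counting significant frame coefficients suggests an error of order $m^{-1}$. We determine the true order up to logarithmic factors. It turns out to depend on whether the sampling pattern may react to the data.

### 1.2 The model for point-like and line-like features

We consider real functions on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with $\hat u(k)=\int u(x)e^{-2\pi i k\cdot x}dx$. Fix a radial function $\varphi$ on $\mathbb R^2$ with $0\le\hat\varphi\le1$, $\hat\varphi(\xi)=1$ for $|\xi|\le1$ and $\hat\varphi(\xi)=0$ for $|\xi|\ge2$. We take $\hat\varphi$ in the Gevrey class of order $3/2$, so that $\varphi$ and each of its derivatives are $O(e^{-c|x|^{2/3}})$. Put $\hat\psi(\xi)=\hat\varphi(\xi)-\hat\varphi(2\xi)$, $\psi_j=4^j\psi(2^j\cdot)$, and

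$$\Delta_0u=\varphi*u,\qquad \Delta_ju=\psi_j*u\quad(j\ge1).$$

Then $u=\sum_j\Delta_ju$, and $\Delta_ju$ has its spectrum in $I_j=\{k\in\mathbb Z^2:|k|\le2^{j+1}\}$.

**Line-like features.** Fix a sufficiently large constant $A$. The class $\mathcal C$ of cartoons consists of the functions

$$u_c=f_0+f_1 1_\Omega,\qquad \|f_0\|_{C^2},\ \|f_1\|_{C^2}\le1,$$

where each point of the edge $\Gamma=\partial\Omega$ is touched by two open discs of radius $1/A$, one inside and one outside $\Omega$. This covers $C^2$ edges of bounded curvature that do not come close to themselves. The curvature may vanish.

**Point-like features.** Fix $2/3\le p\le1$ and $0<\sigma\le1/2$. The class $\mathcal P_p$ consists of the functions $u_w$ with

$$\|\Delta_ju_w\|_p\le4^{-j},\qquad \|\Delta_ju_w\|_2\le2^{-\sigma j}\qquad(j\ge0).$$

The first condition defines a ball of $B^2_{p,\infty}$. The second ensures compactness in $L^2$. For $p>2/3$ and $\sigma\le3-2/p$, it follows from the first up to a constant. For example, $\mathcal P_{2/3}$ contains a fixed multiple of every sum of smoothly truncated singularities $a_i|x-x_i|^{-1/2}$ with $\sum|a_i|^{2/3}\le1$.

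Our image class is

$$\mathcal M_p=\mathcal C+\mathcal P_p=\{u_c+u_w\}.$$

For every $p$ in the stated range, $N$ curvelets and $N$ wavelets give an approximation error of order $N^{-1}$, up to logarithms.

### 1.3 Optimal rates for nonadaptive and adaptive sampling

An algorithm reads at most $m$ exact values $\hat u(k)$ and returns an approximation $\tilde u$. It may be randomized. It is *nonadaptive* if the frequencies are drawn without knowledge of $u$, and *adaptive* if they may depend on values read before. A *round* is a batch of frequencies chosen together. For a class $\mathcal F$, let $e_m^{\rm non}(\mathcal F)$ and $e_m^{\rm ad}(\mathcal F)$ be the infimum of

$$\sup_{u\in\mathcal F}\ \mathbb E\,\|u-\tilde u\|_2$$

over nonadaptive and adaptive algorithms, respectively.

**Theorem 1.1** *Let $2/3\le p\le1$ and $\gamma=3-1/p$. There are an absolute constant $\kappa$ and constants $c,C>0$, depending on $A,\sigma,p,\varphi$, such that the following holds for all large $m$.*

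*(a) For nonadaptive sampling,*
$$c\,(m\log^2m)^{-\gamma/2}\le e_m^{\rm non}(\mathcal M_p)\le C\,m^{-\gamma/2}\log^\kappa m .$$

*(b) For adaptive sampling,*
$$c\,m^{-1}\le e_m^{\rm ad}(\mathcal M_p)\le C\,m^{-1}\log^\kappa m,$$
*and the upper bound is attained with $O(\log\log m)$ rounds.*

*(c) The bound $Cm^{-1}\log^\kappa m$ also holds for $e_m^{\rm non}(\mathcal C)$, for $e_m^{\rm non}(\mathcal P_p)$, and for the recovery of $\mathcal M_p$ from $m$ nonadaptive Gaussian measurements.*

The main assertions are (a) and (b), while (c) serves for comparison. For $p=2/3$, accuracy $\varepsilon$ costs about $\varepsilon^{-4/3}$ nonadaptive Fourier samples, but only about $\varepsilon^{-1}$ adaptive ones. In particular, for $p<1$, no choice of weights, frames or nonadaptive pattern in (1.1) reaches the sparse approximation rate on $\mathcal M_p$.

The loss comes from an interaction of the two components. The spectrum of a straight edge lies near a line, and $m$ frequencies cannot meet all lines beyond a radius of about $m$. A shift of the edge by $\delta$ is then seen only through its low frequencies. These are the same as those of a row of about $m$ faint point features, which is admissible if $\delta\approx m^{-\gamma}$. The shift changes the image by $\sqrt\delta$.

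In Section 2, we analyze the difference of two images on small squares and bound the number of squares on which point features can hide an edge. This estimate leads to both upper bounds. Section 3 treats nonadaptive sampling and Section 4 adaptive sampling. Gaussian measurements are considered in the Appendix.

We now compare Theorem 1.1 with earlier work. Kutyniok and Lim [17] obtained rates arbitrarily close to $m^{-1}$ from Fourier samples, for cartoons with nonvanishing curvature and additional Hölder regularity. Their model has no point-like part. Alberti, Felisi and Güleken [2] identified obstacles to transferring the sparsity of shearlets to Fourier sampling, by coherence estimates and experiments. Wavelet-based guarantees were given in [1, 14]. Siegel [21] determined the Fourier sampling rates for a wide range of Besov balls with integrability at least one, and found that they agree with those of arbitrary linear measurements up to logarithms. Sums of point and curve singularities were studied in [10] as a separation problem with complete data.

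Gains from adaptive Fourier sampling are known for noisy wavelet-sparse vectors [8] and, by logarithmic factors, for block-sparse signals [5]. For polynomial gains in other approximation problems, see [16] and its references. We know of no earlier determination of the rates for $\mathcal M_p$.

Several tools are taken from the literature. We apply the inequality of [11] on dyadic frequency bands, as in [21]. Replacing an edge locally by a line is the wedgelet idea [9], and locating it below the pixel size is the aim of subcell methods such as [7]. The estimators in Subsection 2.3 are standard; see [12] for iterated median estimates, [6, 15] for sampling adapted to a subspace, and [18] for the majority argument.

## 2 Local analysis of the two components

We write $\lesssim$ for inequalities up to constants that depend only on $A,\sigma,p,\varphi$. Throughout, $n$ is a large integer and $L=2^r$ is a power of two with $L\ge\log^2n$. The tails of our kernels beyond radius $L$ are therefore $O(n^{-10})$. Let $j_0$ and $J$ be the smallest integers with

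$$2^{j_0}\ge4Ln,\qquad 2^{\sigma J}\ge n .$$

Note that $J\lesssim\log n$. Cartoons are bounded and have bounded variation, so $\|\Delta_ju_c\|_2\lesssim2^{-j/2}$. Hence

$$\sum_{j>J}\|\Delta_ju\|_2\lesssim n^{-1}\qquad(u\in\mathcal M_p). \tag{2.1}$$

We compare two images $u=u_c+u_w$ and $u'=u_c'+u_w'$ in $\mathcal M_p$. Primes always refer to the second image. Put

$$d=u_c-u_c',\qquad g=u_w-u_w',\qquad h=u-u'=d+g,$$

and abbreviate $d_j=\Delta_jd$, $g_j=\Delta_jg$, $h_j=\Delta_jh$.

### 2.1 The point-like part

**Lemma 2.1** *For each $j\ge0$ there is a union $E_j$ of at most $n$ dyadic squares of side $2^{-j}$ such that $\|g_j\|_{L^2(E_j^c)}\lesssim n^{-1}$. If $2^j\ge n$, then also $\|g_j\|_{L^1(E_j^c)}\lesssim n^{-\gamma}$.*

**Proof.** If $4^j\le n$, take $E_j=\mathbb T^2$. Otherwise we use the Plancherel–Pólya inequality [20, Chapter 3]: for $F$ with spectrum in $I_j$,

$$\sum_P\sup_P|F|^p\lesssim4^j\|F\|_p^p,$$

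where $P$ runs over the dyadic squares of side $2^{-j}$. Let $E_j$ consist of the $n$ squares with the largest values of $\sup_P|g_j|$. For $q\ge p$, removing the $n$ largest terms of a sequence $s$ leaves an $\ell^q$-norm of at most $n^{1/q-1/p}\|s\|_p$. Thus

$$\|g_j\|_{L^q(E_j^c)}\lesssim n^{1/q-1/p}\,4^{-j(1+1/q-1/p)} .$$

For $q=2$ use $4^j\ge n$ and $1/p\le3/2$. For $q=1$ use $4^j\ge n^2$. □

### 2.2 The line-like part

The disc condition implies that the $t$-neighborhood of $\Gamma$ has area $\lesssim t$. Let $x_0\in\Gamma$ have inner normal $\nu$, and put $\ell(x)=(x-x_0)\cdot\nu$. The same condition gives

$$1_\Omega(x)=1_{\{\ell>0\}}(x)\qquad\text{whenever}\qquad|\ell(x)|>\tfrac A2|x-x_0|^2 . \tag{2.2}$$

Since $\psi$ has vanishing moments, we also have

$$|\Delta_ju_c(x)|\lesssim4^{-j}+n^{-10}\qquad\text{if}\qquad \operatorname{dist}(x,\Gamma)\ge L2^{-j}. \tag{2.3}$$

**Lemma 2.2** *If $2^j\le8L^2n$, there is a set $U$ with $|U|\lesssim L^3n4^{-j}$ and $\|h_j\|_{L^2(U^c)}\lesssim n^{-1}$.*

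**Proof.** If $4^j\le n$, take $U=\mathbb T^2$. Otherwise take the union of $E_j$ and the $L2^{-j}$-neighborhood of $\Gamma\cup\Gamma'$, and use Lemma 2.1 and (2.3). □

At finer scales we replace the edges by lines. For an affine function $\ell$ with unit gradient,

$$\psi_j*1_{\{\ell>0\}}=H(2^j\ell),$$

where $H$ is a fixed nonzero odd function with the same type of decay as $\varphi$.

Divide $\mathbb T^2$ into squares $Q$ of side $1/n$, with centers $x_Q$. Call $Q$ *active* if $\operatorname{dist}(x_Q,\Gamma\cup\Gamma')<1/n$. There are $O(n)$ active squares. For an active square, put $\rho=1/n$ if one of the curves has distance at least $10/n$ from $x_Q$, and $\rho=10/n$ otherwise. Each curve is then either *present*, at distance less than $\rho$, or *absent*, at distance at least $10\rho$.

If $\Gamma$ is present, let $x_0$ be its nearest point to $x_Q$, define $\ell$ as above, and put $a=f_1(x_0)$. Define $\ell',a'$ in the same way. An absent curve is given the amplitude zero and the affine function of the other curve. Our model for $d_j$ near $Q$ is

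$$G_{j,Q}=aH(2^j\ell)-a'H(2^j\ell').$$

Since $H$ is odd, we may replace $(a',\ell')$ by $(-a',-\ell')$ and so assume $\nu\cdot\nu'\ge0$.

Choose orthogonal coordinates $(y,z)$ centered at $x_Q$, with the $z$-axis along $\nu+\nu'$. Then

$$\ell=\alpha(z-\zeta(y)),\qquad\ell'=\alpha(z-\zeta'(y)),\qquad 2^{-1/2}\le\alpha\le1 .$$

The functions $\zeta,\zeta'$ are affine and bounded by $3\rho$ on $[-\rho,\rho]$. We define

$$Q^*=[-\rho,\rho]\times[-5\rho,5\rho],\qquad T_j(Q)=\{x\in Q^*:\min(|\ell|,|\ell'|)\le L2^{-j}\}.$$

The rectangles $Q^*\supset Q$ have bounded overlap, and $|T_j(Q)|\lesssim Ln^{-1}2^{-j}$. The discrepancy of the two edges at scale $j$ is measured by

$$D_j(Q)=|a-a'|+\mu\min(1,2^j\delta),\qquad \mu=\min(|a|,|a'|),\qquad\delta=\max_{|y|\le\rho}|\zeta-\zeta'| .$$

Observe that $2^{-j}D_j(Q)$ is nonincreasing in $j$.

Finally, call an active square *$j$-bad* if the projection of $E_j\cap Q^*$ onto the $y$-axis has length greater than $\rho/2$, and *$j$-good* otherwise. The next lemma shows that point features can hide the discrepancy only on bad squares, and that these become rare at fine scales.

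**Lemma 2.3** *Let $j\ge j_0$ and $q\in\{1,2\}$.*

*(i) We have*
$$\sum_{Q\ \rm active}\int_{Q^*}|d_j-G_{j,Q}|^q+\sum_{Q\ \rm inactive}\int_Q|d_j|^q\lesssim n^{-2}.$$

*(ii) For active $Q$, we have $|G_{j,Q}|\lesssim n^{-10}$ on $Q^*\setminus T_j(Q)$, and*
$$\int_{Q^*}|G_{j,Q}|^q\lesssim n^{-1}2^{-j}D_j(Q)^q .$$

*(iii) The number of $j$-bad squares is $\lesssim n^22^{-j}$.*

*(iv) If $\mathcal Q$ is a family of $j$-good squares and $T=\bigcup_{Q\in\mathcal Q}T_j(Q)$, then*
$$\sum_{Q\in\mathcal Q}n^{-1}2^{-j}D_j(Q)^q\lesssim\int_T|h_j|^q+\int_{E_j^c}|g_j|^q+n^{-2}.$$

**Proof.** 1. Suppose that $\Gamma$ is present, and let $B$ be the disc of radius $10\rho$ about $x_Q$. The function $u_c-f_0(x_0)-a1_{\{\ell>0\}}$ is bounded on the plane. By (2.2), it is $O(1/n)$ on $B$ outside a strip of width $O(n^{-2})$. Its $L^1(B)$-norm is therefore $O(n^{-3})$.

We convolve with $\psi_j$, which annihilates constants. The complement of $B$ has distance at least $L2^{-j}$ from $Q^*$, so it contributes $O(n^{-10})$. Hence

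$$\int_{Q^*}|\Delta_ju_c-aH(2^j\ell)|\lesssim n^{-3}.$$

The same bound holds for the square of the integrand, since the integrand is bounded. For an absent curve, and on inactive squares, (2.3) gives the pointwise bound $O(n^{-2})$. Summation proves (i).

2. For $t_0\in\mathbb R$, put $G=aH(\cdot-t_0)-a'H$ and $D=|a-a'|+\mu\min(1,|t_0|)$. We claim that

$$\|G\|_{L^q(\mathbb R)}\asymp D\qquad(q=1,2,\infty). \tag{2.4}$$

For the upper bound, assume $|a'|=\mu$ by symmetry, and write

$$G=(a-a')H(\cdot-t_0)+a'\big(H(\cdot-t_0)-H\big).$$

This argument also applies with the derivative $\dot H$ in place of $H$.

For the lower bound, let $\beta$ be the normalized autocorrelation of $H$. Then

$$\|G\|_2^2=\|H\|_2^2\big(a^2+a'^2-2aa'\beta(t_0)\big).$$

The function $\beta$ is the Fourier transform of a continuous, even, compactly supported probability density. Thus $1-\beta(t)\gtrsim\min(1,t^2)$ and $1+\beta(t)\gtrsim1$. The first inequality gives $\|G\|_2\gtrsim D$ when $aa'\ge0$, and the second gives it when $aa'<0$. The remaining cases follow from $\|G\|_2^2\le\|G\|_1\|G\|_\infty$.

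On each line $y=\text{const}$, the function $G_{j,Q}$ is a translate of $G(\alpha2^jz)$, with $t_0=\alpha2^j(\zeta(y)-\zeta'(y))$. Together with the decay of $H$, this proves (ii).

3. A $j$-bad rectangle meets $\gtrsim2^j/n$ of the squares that form $E_j$. There are at most $n$ of these squares, and each meets $O(1)$ rectangles. This proves (iii).

4. Since $\zeta-\zeta'$ is affine, $|\zeta-\zeta'|\ge\delta/4$ on at least $3/5$ of $[-\rho,\rho]$. If $Q$ is $j$-good, there is therefore a set of $y$ of length at least $7\rho/10$ on which this inequality holds and the slice of $Q^*$ avoids $E_j$.

Apply (2.4) on these slices. The part of each line where $\min(|\ell|,|\ell'|)\le L2^{-j}$ lies in $Q^*$, and the rest contributes $O(n^{-10})$. We obtain

$$n^{-1}2^{-j}D_j(Q)^q\lesssim\int_{T_j(Q)\setminus E_j}|G_{j,Q}|^q+n^{-10}.$$

Now insert $G_{j,Q}=h_j-g_j-(d_j-G_{j,Q})$ and sum over $\mathcal Q$. Part (i) and the bounded overlap give (iv). □

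### 2.3 Estimation from random Fourier samples

**Lemma 2.4** *Let $F$ be real, with spectrum in $I_j$ and $\|F\|_2\le\varepsilon$. Let $s\ge1$ and $0<\omega<1/2$. Each of the following estimates can be obtained with probability at least $1-\omega$.*

*(a) From $O(s\log(4^js/\omega))$ coefficients at independent uniform frequencies in $I_j$, a function $\tilde F$ with $\|F-\tilde F\|_\infty\le2^j\varepsilon/\sqrt s$.*

*(b) Given a finite-dimensional space $V\subset L^2$ with orthogonal projection $P_V$, from $O(s\dim V\log(1/\omega))$ coefficients, a function $\tilde v$ with $\|P_VF-\tilde v\|_2\le\varepsilon/\sqrt s$.*

**Proof.** (a) For uniform $k\in I_j$, the real part of $\#I_j\,\hat F(k)e^{2\pi ik\cdot x}$ has mean $F(x)$ and variance $\lesssim4^j\varepsilon^2$. By Chebyshev's inequality, an average of $O(s)$ copies has half the required accuracy with probability $3/4$.

The median of $O(\log(4^js/\omega))$ such averages has this accuracy simultaneously on a grid of mesh $c2^{-j}s^{-1/2}$. Since $\|\nabla F\|_\infty\lesssim4^j\varepsilon$, a piecewise constant extension suffices.

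(b) Let $v_1,\dots,v_M$ be an orthonormal basis of $V$, and draw $k$ with probability

$$\pi(k)=\frac1M\sum_{i=1}^M|\hat v_i(k)|^2 . \tag{2.5}$$

The random vector $\pi(k)^{-1}\hat F(k)\sum_i\overline{\hat v_i(k)}\,v_i$ has mean $P_VF$ and second moment at most $M\varepsilon^2$. The real part of an average of $O(sM)$ copies is within $\varepsilon/(3\sqrt s)$ of $P_VF$ with probability $3/4$. Among $O(\log(1/\omega))$ independent averages, choose one that is within $2\varepsilon/(3\sqrt s)$ of more than half of them. □

**Lemma 2.5** *Let $j\le J$, $1\le M\le n^2$ and $\tau\ge1/n$, and let $C_0$ be a constant. Let $\mathcal K$ be the set of real $F$ with spectrum in $I_j$ and $\|F\|_2\le C_0$ such that $\|F\|_{L^2(U^c)}\le\tau$ for some set $U$ with $|U|\le M4^{-j}$. Every $F\in\mathcal K$ can be recovered with error at most $5\tau$, with probability at least $1-n^{-3}$, from $O(M\log^2n)$ nonadaptive Fourier samples. The output always lies in $\mathcal K$.*

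**Proof.** Start with $F^0=0$ and $\varepsilon_0=C_0$. Given $\|F-F^i\|_2\le\varepsilon_i$, apply Lemma 2.4(a) to $F-F^i$, with $s=64M$, $\omega=n^{-4}$ and fresh samples. This gives a uniform approximation of $F$. Choose $F^{i+1}\in\mathcal K$ within the guaranteed distance of it, or keep $F^i$ if there is no such function.

On the event of success, $F$ itself is a candidate. Splitting the torus into the union of the two exceptional sets and its complement, we find

$$\|F-F^{i+1}\|_2\le2\cdot\frac{2^j\varepsilon_i}{\sqrt s}\,(2M4^{-j})^{1/2}+2\tau\le\frac{\varepsilon_i}2+2\tau=:\varepsilon_{i+1}.$$

After $O(\log n)$ steps, $\varepsilon_i\le5\tau$. All frequencies are uniform in $I_j$ and can be drawn in advance. □

All random choices in our algorithms are discrete. For each fixed image, the error is therefore a random variable, however the selections above and below are made.

## 3 The nonadaptive model

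### 3.1 The lower bound

**Theorem 3.1** *We have $e_m^{\rm non}(\mathcal M_p)\gtrsim(m\log^2m)^{-\gamma/2}$.*

**Proof.** 1. Let $R$ be a large power of two and put $\delta=c_0R^{-\gamma}$, with $c_0$ small. Fix a smooth convex domain whose boundary contains a segment. Since $A$ is large, we may assume that its rigid motions are admissible in $\mathcal C$.

For a unit vector $\nu$, we can then find admissible domains $\Omega_t$, $t\in\{0,\delta\}$, that agree with $\{(x-x_*)\cdot\nu<t\}$ in a fixed small disc about a point $x_*$. Let $\chi$ be supported in this disc, radial about $x_*$ and Gevrey of order $3/2$, with $\chi(x_*)>0$ and $\|\chi\|_{C^2}\le1$. Put

$$d=\chi(1_{\Omega_\delta}-1_{\Omega_0}),\qquad \hat g(k)=\hat\varphi(k/R)\,\hat d(k).$$

Then $\|d\|_2\gtrsim\sqrt\delta$. Integrating first along the edge gives

$$|\hat d(k)|\lesssim\delta\exp\big(-c|k\cdot\nu^\perp|^{2/3}\big). \tag{3.1}$$

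All constants are independent of $\nu$.

2. We show that $g\in\mathcal P_p$. If $2^j>2R$, then $\Delta_jg=0$. Otherwise $\Delta_jg$ is the convolution of $d$ with a kernel bounded by $C4^j(1+2^j|x|)^{-10}$. The function $d$ is bounded and is supported within distance $\delta$ of a segment $\Sigma$. Hence

$$|\Delta_jg(x)|\lesssim\delta2^j\big(1+2^j\operatorname{dist}(x,\Sigma)\big)^{-8}.$$

It follows that $\|\Delta_jg\|_p\lesssim\delta2^{j\gamma}4^{-j}$ and $\|\Delta_jg\|_2\lesssim\delta2^{j/2}$. Since $\gamma\ge3/2$, both conditions of $\mathcal P_p$ hold for small $c_0$. Moreover, $\|g\|_2\lesssim\delta\sqrt R$.

3. Consider the symmetric set

$$Z_\nu=\{k\in\mathbb Z^2:\ |k|>R,\ |k\cdot\nu^\perp|\le\log^2|k|\}.$$

Let $f$ be the part of the Fourier series of $d-g$ outside $Z_\nu$. Then $\hat f(k)=0$ for $|k|\le R$, and $|\hat f(k)|\lesssim\delta|k|^{-5}$ otherwise, by (3.1). Thus $\|f\|_{C^2}\lesssim\delta$. For large $R$, both

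$$u=\chi1_{\Omega_\delta}\qquad\text{and}\qquad u'=(f+\chi1_{\Omega_0})+g$$

belong to $\mathcal M_p$. Their difference $d-g-f$ has its spectrum in $Z_\nu$. Since $\delta R\to0$, it satisfies $\|u-u'\|_2\gtrsim\sqrt\delta$.

4. Let $S$ be the random frequency set of a nonadaptive algorithm. For uniformly distributed $\nu$, each fixed frequency lies in $Z_\nu$ with probability $\lesssim R^{-1}\log^2R$. Choose $R\asymp m\log^2m$ with a sufficiently large constant. By Fubini's theorem, there is a direction $\nu$ such that $S\cap Z_\nu=\emptyset$ with probability at least $1/2$.

On this event, the algorithm gives the same output for $u$ and $u'$. The two expected errors therefore add up to at least $\frac12\|u-u'\|_2\gtrsim R^{-\gamma/2}$. □

### 3.2 The upper bound

We use a theorem of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [11, Theorem 3], in a slightly weakened form; see also [21, Theorem 3]. If $I\subset\mathbb Z^2$ has $N$ elements and $s<N$ is a sufficiently large integer, there is a set $S\subset I$ with $\#S\le s$ such that

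$$\|F\|_2\le C\,(N/s)^{1/2}(\log N)^3\,\|F\|_1 \tag{3.2}$$

for every $F$ with spectrum in $I\setminus S$.

In this subsection, $L$ is the smallest power of two with $L\ge\log^2n$.

**Proposition 3.2** *There is a set $S\subset\mathbb Z^2$ with $\#S\lesssim n\log^{13}n$ and the following property. If $u,u'\in\mathcal M_p$ have the same Fourier coefficients on $S$, then for every $j\ge0$ there is a set $U_j$ with*

$$|U_j|\lesssim L^3n4^{-j},\qquad\|h_j\|_{L^2(U_j^c)}\lesssim n^{-\gamma/2}\log^{1/2}n .$$

**Proof.** 1. By Lemma 2.3(iii), there is $j_1\ge j_0$ with $2^{j_1}\asymp n^2$ such that no square is ever $j_1$-bad. Let $s=\lceil KL^2n\log^8n\rceil$, where the constant $K$ will be chosen below. For $j_0\le j\le j_1$, select $S_j\subset I_j$ according to (3.2), and let $S$ be the union of these sets.

The scales $j<j_0$ are covered by Lemma 2.2, so let $j\ge j_0$. For an active square, let $j(Q)\le j_1$ be the first scale $j\ge j_0$ at which it is good. Define

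$$X=\sum_{Q\ \rm active}n^{-1}2^{-j(Q)}D_{j(Q)}(Q),\qquad U_j=E_j\cup\bigcup_{j(Q)\ge j}T_j(Q).$$

If $j(Q)\ge j>j_0$, then $Q$ is $(j-1)$-bad. For $j=j_0$, the number of active squares is $\lesssim n\lesssim Ln^22^{-j_0}$. In both cases the union involves $\lesssim Ln^22^{-j}$ squares, and therefore

$$|U_j|\lesssim L^2n4^{-j}. \tag{3.3}$$

2. We estimate $d_j$ outside $U_j$ by Lemma 2.3(i) and (ii). If $j(Q)\ge j$, then $G_{j,Q}$ is negligible on $Q\setminus U_j$. If $j(Q)<j$, we use the monotonicity of $2^{-j}D_j(Q)$. This gives

$$\int_{U_j^c}|d_j|\lesssim X+n^{-2}\qquad(j\ge j_0). \tag{3.4}$$

By Lemma 2.1 and $\gamma\le2$, it follows that $\int_{U_j^c}|h_j|\lesssim X+n^{-\gamma}$.

3. For $j_0\le j\le j_1$, the Fourier coefficients of $h_j$ vanish on $S_j$. From (3.2) and (3.3),

$$\int_{U_j}|h_j|\le|U_j|^{1/2}\|h_j\|_2\le\eta\|h_j\|_1,\qquad\eta\lesssim\frac1{\sqrt K\log n}.$$

We may assume $\eta\le1/2$. Then

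$$\int_{U_j}|h_j|\le2\eta\int_{U_j^c}|h_j|\lesssim\eta\,(X+n^{-\gamma}).$$

4. Apply Lemma 2.3(iv), with $q=1$, to the squares with $j(Q)=j$. Their sets $T_j(Q)$ lie in $U_j$. Summing over the $O(\log n)$ scales and using Lemma 2.1, we obtain

$$X\lesssim\log n\,\big(\eta\,(X+n^{-\gamma})+n^{-\gamma}\big).$$

For large $K$, the term $X$ on the right can be absorbed, so $X\lesssim n^{-\gamma}\log n$.

Since $\|d_j\|_\infty\lesssim1$, estimate (3.4) now gives $\int_{U_j^c}|d_j|^2\lesssim n^{-\gamma}\log n$. Lemma 2.1 completes the proof. □

The proposition locates the edges, but leaves an error that is concentrated on few pixels at each scale. The second step of Table 1 removes it.

| Input: $n$. |
|---|
| 1) Read $\hat u$ on the set $S$ of Proposition 3.2. Choose $u'\in\mathcal M_p$ with the same values on $S$. |
| 2) For $j=0,\dots,J$, apply Lemma 2.5 to $\Delta_j(u-u')$, with $M\asymp L^3n$ and $\tau\asymp n^{-\gamma/2}\log^{1/2}n$. Call the result $F_j$. |
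| Output: $\tilde u=u'+\sum_{j\le J}F_j$. |

Table 1: Nonadaptive sampling and reconstruction.

**Proof of Theorem 1.1(a).** The lower bound is Theorem 3.1. The scheme in Table 1 uses $O(n\log^{13}n)$ frequencies, and all of them can be chosen in advance. Indeed, the samples of $\Delta_j(u-u')$ are computed from those of $u$.

By Proposition 3.2, Lemma 2.5 and (2.1), the error is $O(n^{-\gamma/2}\log^{3/2}n)$ with probability at least $1-(J+1)n^{-3}$. It is always $O(\log n)$. Taking $n\asymp m/\log^{13}m$ proves the upper bound. □

The first two assertions of Theorem 1.1(c) follow as well. For $\mathcal C$, use $\mathcal C\subset\mathcal M_1$. For $\mathcal P_p$, apply Lemma 2.5 directly at each scale $j\le J$, with $M=n$ and $\tau\asymp1/n$, as Lemma 2.1 permits.

## 4 The adaptive model

### 4.1 A subspace along the estimated edge

Suppose that an approximation $u'$ of $u$ is known. We construct a space of thin cells along the edge of $u'$. Up to a set of few pixels, this space captures most of the remaining error at each scale. The edge of $u'$ need not be correct, since parts of it may be hidden by point features or have a vanishing jump.

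**Proposition 4.1** *Let $\varepsilon=L/n$, and let $u'=u_c'+u_w'\in\mathcal M_p$ be given. For each $j\ge0$ there is a space $V_j\subset L^2$, depending only on $\Gamma',n,L,j$, with $\dim V_j\lesssim L^5n$ and the following property. For every $u\in\mathcal M_p$ with $\|u-u'\|_2\le\varepsilon$, there are $v\in V_j$ and a set $U$ such that*

$$\|v\|_2\lesssim\varepsilon,\qquad|U|\lesssim L^3n4^{-j},\qquad\|h_j-v\|_{L^2(U^c)}\lesssim\varepsilon L^{-1/2}.$$

**Proof.** Recall that $L=2^r$. For $j<j_0+r$, take $V_j=\{0\}$ and use Lemma 2.2. From now on let $j\ge j_0+r$.

1. For each of the $O(n)$ squares with $\operatorname{dist}(x_Q,\Gamma')<10/n$, let $\ell'$ be the affine function belonging to the nearest point of $\Gamma'$. Cut the strip $\{|\ell'|\le2L2^{-j}\}$ into rectangles of length $1/(L^2n)$ along the strip and of width $2^{-j}/L^2$. Their intersections with $Q$ are called *cells*. There are $O(L^5)$ cells in each square, and we let $V_j$ be spanned by their indicator functions.

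2. Now fix $u$. Lemma 2.3(iv) with $q=2$ and Lemma 2.1 give

$$\sum_{Q\ i\text{-good}}n^{-1}2^{-i}D_i(Q)^2\lesssim\varepsilon^2\qquad(i\ge j_0). \tag{4.1}$$

Call a square *exceptional* if it is $j$-bad or $(j-r)$-bad. By Lemma 2.3(iii), there are $\lesssim Ln^22^{-j}$ such squares. Let $U$ be the union of $E_j$ and their sets $T_j(Q)$. Then $|U|\lesssim L^2n4^{-j}$, and $|G_{j,Q}|\lesssim n^{-10}$ on $Q\setminus U$ for exceptional $Q$.

We call the other active squares *far* if $\mu=0$ or $2^j\delta>L$, and *near* otherwise.

3. On a far square, $D_j(Q)=D_{j-r}(Q)$. Lemma 2.3(ii) and (4.1) at the scale $i=j-r$ yield

$$\sum_{Q\ \rm far}\int_Q|G_{j,Q}|^2\lesssim\frac1L\sum_{Q\ \rm far}n^{-1}2^{-(j-r)}D_{j-r}(Q)^2\lesssim\frac{\varepsilon^2}L .$$

4. On a near square, both curves are present and $|\ell-\ell'|\le\delta\le L2^{-j}$. Hence $|G_{j,Q}|\lesssim n^{-10}$ on the part of $Q$ not covered by cells. Write

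$$\nabla G_{j,Q}=2^j\big[a\dot H(2^j\ell)-a'\dot H(2^j\ell')\big]\nu'+2^ja\dot H(2^j\ell)\,(\nu-\nu').$$

The first term is normal to the strip. By Step 2 in the proof of Lemma 2.3, its size is $\lesssim2^jD_j(Q)$.

For the second term, the slope of $\zeta-\zeta'$ is at most $\delta/\rho$, so $|\nu-\nu'|\le n\delta$. Moreover, $2^j\delta\le L$ implies

$$|a|\,2^j\delta\le(|a-a'|+\mu)\,2^j\delta\le LD_j(Q).$$

The second term therefore has size $\lesssim LnD_j(Q)$.

The cells are convex, with width at most $2^{-j}/L^2$ and diameter at most $2/(L^2n)$. It follows that $G_{j,Q}$ oscillates by $\lesssim D_j(Q)/L$ on each cell.

Let $v$ equal the mean of $G_{j,Q}$ on each cell of each near square, and zero elsewhere. Lemma 2.3(ii) and (4.1) give $\|v\|_2\lesssim\varepsilon$. The cells in one square have total area $\lesssim Ln^{-1}2^{-j}$. Using (4.1) again,

$$\sum_{Q\ \rm near}\int_Q|G_{j,Q}-v|^2\lesssim\frac1L\sum_{Q\ \rm near}n^{-1}2^{-j}D_j(Q)^2+n^{-10}\lesssim\frac{\varepsilon^2}L .$$

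5. The remaining contributions to $h_j-v$ on $U^c$ are $g_j$ and the error in Lemma 2.3(i). Both have $L^2$-norm $\lesssim1/n=\varepsilon/L$. □

### 4.2 The adaptive algorithm

In each round we draw uniform frequencies, which detect the point-like error. We also draw frequencies from the distribution (2.5) of $V_j$, which is adapted to the directions of the estimated edge.

**Proposition 4.2** *Let $\varepsilon=L/n$ and $N\ge\max(n,L)$. Suppose that $u'\in\mathcal M_p$ is known and that $u\in\mathcal M_p$ satisfies $\|u-u'\|_2\le\varepsilon$. One round of $O(L^7n\log^2N)$ samples yields $u''\in\mathcal M_p$ such that, with probability at least $1-N^{-2}$,*

$$\|u-u''\|_2\lesssim\varepsilon\,(L^{-1}\log N)^{1/2}.$$

**Proof.** For each $j\le J$, apply Lemma 2.4 to $h_j$ with $\omega=N^{-3}$. Take $s=L^5n$ in part (a), and $s=L^2$, $V=V_j$ in part (b). With the stated number of samples and probability, we obtain $\tilde h_j$ and $\tilde v_j$ with

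$$\|h_j-\tilde h_j\|_\infty\le\frac{2^j\varepsilon}{L^{5/2}\sqrt n},\qquad\|P_{V_j}h_j-\tilde v_j\|_2\le\frac\varepsilon L\qquad(j\le J). \tag{4.2}$$

Choose $u''\in\mathcal M_p$ with $\|u''-u'\|_2\le\varepsilon$ such that $h''=u''-u'$ also satisfies (4.2). On the event of success, $u$ is a candidate. If there is no candidate, put $u''=u'$.

By Proposition 4.1, we can write $h_j=v+F+e$, where $F=(h_j-v)1_U$ and

$$\|v\|_2\lesssim\varepsilon,\qquad\|F\|_1\lesssim\varepsilon L^{3/2}\sqrt n\,2^{-j},\qquad\|e\|_2\lesssim\varepsilon L^{-1/2}.$$

There is a decomposition $h_j''=v''+F''+e''$ with the same bounds and the same space $V_j$. For $w_j=\Delta_j(u-u'')=h_j-h_j''$, we find

$$\begin{aligned}\|w_j\|_2^2&\le\|P_{V_j}w_j\|_2\|v-v''\|_2+\|w_j\|_\infty\|F-F''\|_1+\|w_j\|_2\|e-e''\|_2\\&\lesssim\varepsilon^2L^{-1}+\|w_j\|_2\,\varepsilon L^{-1/2}.\end{aligned}$$

Hence $\|w_j\|_2^2\lesssim\varepsilon^2/L$. Each frequency belongs to the spectrum of at most two of the $w_j$. Summing over $j\le J$ and using (2.1) proves the assertion. □

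Table 2 repeats this step. There $K$ is a large constant, and $\varepsilon_0\ge1$ is a fixed bound for the $L^2$-norm on $\mathcal M_p$.

| Input: a large integer $N$. Start with $u^0=0$ and $k=0$. |
|---|
| While $N\varepsilon_k\ge2^8(K\log N)^{16}$ |
| 1) Let $L$ be the largest power of two with $L^8\le N\varepsilon_k$, and put $n=\lfloor L/\varepsilon_k\rfloor$. |
| 2) Apply Proposition 4.2 with $u'=u^k$, and put $u^{k+1}=u''$. |
| 3) Put $\varepsilon_{k+1}=\varepsilon_kL^{-1/4}$, and increase $k$ by one. |
| end. Output: $\tilde u=u^k$. |

Table 2: Adaptive sampling and reconstruction.

**Proof of Theorem 1.1(b).** 1. In each round of Table 2,

$$L\ge(K\log N)^2,\qquad L/(2\varepsilon_0)\le n\le NL^{-7},\qquad\varepsilon_k\le L/n\le2\varepsilon_k .$$

Thus $n$ is large and $L\ge\log^2n$. If $\|u-u^k\|_2\le\varepsilon_k$, then Proposition 4.2 applies and uses $O(N\log^2N)$ samples. For sufficiently large $K$, its error bound is at most $\varepsilon_kL^{-1/4}=\varepsilon_{k+1}$.

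The numbers $t_k=N\varepsilon_k$ satisfy

$$t_{k+1}\le2^{1/4}t_k^{31/32}\le t_k^{63/64}$$

as long as the loop continues. It therefore stops after $O(\log\log N)$ rounds.

With probability at least $1-1/N$, all rounds succeed and the error is $O(N^{-1}\log^{16}N)$. The error is always bounded, because $\tilde u\in\mathcal M_p$. Taking $N\asymp m/\log^3m$ proves the upper bound.

2. For the lower bound, consider at least $4m$ pairs $\pm k\ne0$ with $|k|\lesssim\sqrt m$. For small $c>0$, the functions $cm^{-1}\cos(2\pi k\cdot x)$ belong to $\mathcal C$.

Run any adaptive algorithm on the zero image. Some pair $\pm k$ is read with probability at most $1/4$. When it is not read, the algorithm gives the same output for zero and for the corresponding cosine. One of the two expected errors is therefore $\gtrsim1/m$. □

**Remark.** Stopping after $k$ rounds gives the expected error $O(m^{-1+(63/64)^k}\log^\kappa m)$. For each $p<1$, a number of rounds independent of $m$ thus already beats every nonadaptive method by a power of $m$.

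## 5 Conclusions

We have determined, up to logarithmic factors, how well randomized algorithms can recover the sum of a $C^2$ cartoon and a function from $\mathcal P_p$ from exact Fourier samples. For $p<1$, joint sparsity in curvelets and wavelets does not give the corresponding recovery rate when the pattern is chosen in advance. Faint point features can imitate the shift of a straight edge, and the upper bound shows that no other effect costs a larger power of $m$. Sampling along the directions of an estimated edge removes the loss.

Our reconstructions select images from a nonconvex class, and we have not shown that this can be done efficiently. The upper bounds hold for each image in expectation. For a deterministic pattern that must serve all images at once, Theorem 3.1 remains valid, but we do not know the optimal rate. It is also open whether two rounds suffice for the rate $m^{-1}$, and how the rates change with noise or smoother edges.

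## A Appendix: Gaussian Measurements

We prove the last assertion of Theorem 1.1(c) by a standard covering argument. We first show that $O(n\log^4n)$ bits describe every image in $\mathcal M_p$ with error $O(n^{-1}\log n)$.

The functions $f_0,f_1$ can be described with uniform error $1/n$ by $O(n)$ bits [13]. On each of the $O(n)$ grid squares that meet $\Gamma$, (2.2) allows us to replace $\Omega$ by a half-plane with $O(\log n)$ bits, changing an area of $O(n^{-3})$. The other squares form $O(n)$ connected groups, on each of which $1_\Omega$ is constant.

For $u_w$, use (2.1) and Lemma 2.1. On each square of $E_j$, $j\le J$, replace $\Delta_ju_w$ by a Taylor polynomial of degree $O(\log n)$, with $O(\log n)$ bits per coefficient. By Bernstein's inequality, this changes it by at most $1/n$.

We obtain a bounded net $\mathcal N$ with $\log\#\mathcal N\lesssim n\log^4n$. Let $P$ be the projection onto the real trigonometric polynomials with spectrum in $I_J$. Measure $\Phi u=(\langle\xi_i,Pu\rangle)_{i\le m}$, where the $\xi_i$ are independent standard Gaussian vectors in this space.

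Choose $n\asymp m/\log^4m$ with a small constant. For fixed $u$, concentration of the $\chi^2$-distribution and a union bound show that, with probability at least $1-e^{-cm}$,

$$\tfrac m2\|P(u-v)\|_2^2\le\|\Phi(u-v)\|_2^2\le\tfrac{3m}2\|P(u-v)\|_2^2\qquad\text{for all }v\in\mathcal N .$$

Let $v\in\mathcal N$ minimize $\|\Phi(u-v)\|_2$. By (2.1), the output $Pv$ has expected error $O(m^{-1}\log^5m)$.
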